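# Slimming Neural Networks in Few Rounds: The Parallel Complexity of Pruning by Conditional Information

Claude

*Autonomous unpublished manuscript*

**Abstract.** Pruning by conditional mutual information can be run in two ways. The single-shot way scores all $n$ filters once, and may discard every copy of a redundant feature. The sequential way rescores after each removal, which controls the information lost but takes $n$ rounds. We show that the need to iterate is governed by the size of a filter rather than the width of the layer. For every distribution of activations with at most $b$ bits of entropy per filter, $O((b/\kappa)^2\log^3 n)$ rounds of scoring reproduce a sequential run with threshold slack $\kappa$. The algorithm also scores filters against their own layer, and this is necessary: scores against the next layer alone need $n^{1/3-o(1)}$ rounds even when $b=O(\log n)$. For large filters, lossless pruning of an explicit binary linear layer is P-complete. It remains P-hard to prune 1% of the filters when every sequential run keeps at most $n^{0.9}$. In particular, finding any solution with inclusion-minimal group support to a linear system over $\mathbb F_2$ is P-complete.

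## I. Introduction

Pruning methods must trade the number of scoring passes against the quality of the pruned network. Single-shot methods are cheap, while iterative methods can react to what has already been removed.

Ganesh, Blanchard, Corso and Sekeh [1] proposed SNACS to obtain the quality of iterative pruning in one shot. It prunes the connection from a filter $X_j$ to a downstream unit $Y$ when their conditional dependence, given the other filters, is at most $\delta$. Their theorem concerns the estimation of this score. It leaves open whether many connections can safely be removed together.

In general they cannot. If $X_1=X_2=Y$, both scores vanish, and removing both filters may lose everything. Rescoring after each removal repairs this at the price of $n$ rounds. We ask how much of that price is necessary.

Our contributions are the following.

- We reproduce sequential pruning, up to a slack in the threshold, in a number of rounds polylogarithmic in the width. No positivity, faithfulness or weak dependence is assumed (Theorem 1).
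- We prove an exponential separation between methods that measure dependence within a layer and methods that only measure relevance to $Y$ (Theorem 2).
- We prove that pruning large filters is P-complete, even when the method knows the weights and the data distribution and retraining is unrestricted (Theorem 3).

## II. Related Works

### A. Pruning and Markov Boundaries

MINT [2] and SNACS [1] threshold leave-one-out conditional dependence. Channel pruning [3], [4] selects feature maps from which the next layer can be refitted by least squares. One-shot and iterative schedules are compared empirically in [5], [6].

A minimal set of variables that retains all information about $Y$ is a Markov boundary. For strictly positive distributions it is unique, and one round of leave-one-out tests finds it [7]. Otherwise the standard approach removes variables one at a time [8], [9].

### B. Parallel Search

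Losslessly removable sets form an independence system. Karp, Upfal and Wigderson [10] find a maximal member of any such system in $O(\sqrt n)$ expected rounds. This is the best earlier bound we know for general lossless pruning. Gupta and Manoj [11] minimize the number of sequential queries.

Our algorithm borrows random prefixes from [10] and from adaptive sequencing [12]. Charging progress to bounded conditional entropy is familiar from parallel sampling [13]. The difficulty here is that $I(Y;X_R)$ is neither submodular nor supermodular in $R$, so scores can move in both directions.

### C. Hardness

Finding a *smallest* support for a linear system is NP-hard [14]. Finding the *lexicographically first* maximal independent set of a graph is P-complete [15], although an arbitrary one can be found in NC [16]. Our hardness result holds for *every* minimal solution of an explicit linear system.

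The proof uses monotone span programs [17], staggered thresholds in the spirit of [10], Sudan's interpolation [18], and bounded-degree closures [19]. The test on shifted power sums in Appendix C adapts an idea that we recall from the hardness proof for the nearest codeword problem in [20]. We prove the version we need. Appendix D uses recursive list recovery, as in [21].

## III. Algorithm and Component Description

### A. Notation

- $X_1,\dots,X_n$, with $n\ge2$, are the discrete (for example, hashed) activations of a layer. Each satisfies $H(X_j)\le b$ bits.
- $Y$ is any target: a downstream filter, the whole next layer, or the label.
- A *mask* $R\subseteq[n]$ is the set of filters kept.
- $\eta_j(R)=I(Y;X_j\mid X_{R\setminus j})$ is the *connectivity score*. We use Shannon information.
- $R$ is *lossless* if $I(Y;X_R)=I(Y;X_{[n]})$. It is *minimal* if it is lossless and no proper subset is.
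- A *round* evaluates polynomially many scores, chosen using the results of earlier rounds.

**Definition.** A *$(\delta,\kappa)$-run* starts from $R=[n]$ and visits every filter once, in some order. It may prune $j$ only if $\eta_j(R)\le\delta+\kappa$, and may keep $j$ only if $\eta_j(R)>\delta$. Here $R$ is the mask at the time of the visit.

This is the thresholding loop of [1] with the conditioning set updated after every removal. By the chain rule, its output satisfies
$$I(Y;X_{[n]})-I(Y;X_R)\le(\delta+\kappa)(n-|R|).$$

Suppose that $\delta=0$ and every nonzero score exceeds $\kappa$. Then the output is lossless. It is also minimal, because a kept filter had a positive score at some lossless superset of $R$.

### B. Redundancy Scores

Fix a reference mask $R_0$. For $j\in V\subseteq R_0$, define the *redundancy score*
$$\rho_j(V)=I(X_j;X_{R_0\setminus V}\mid X_{V\setminus j})=H(X_j\mid X_{V\setminus j})-H(X_j\mid X_{R_0\setminus j}).$$
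It does not involve $Y$, and it can only grow as $V$ shrinks.

We have $\eta_j(R)=H(X_j\mid X_{R\setminus j})-H(X_j\mid X_{R\setminus j},Y)$. Since conditioning reduces entropy,
$$\eta_j(R)\le\eta_j(R_0)+\rho_j(V)\qquad\text{whenever } j\in V\subseteq R\subseteq R_0. \tag{1}$$
Thus one extra score certifies the removal of $j$, whichever filters outside $V$ are removed before it.

### C. Algorithm

Set
$$L=\lceil\log_2n\rceil+1,\qquad \nu=\frac{\kappa}{2L+2},\qquad \lambda_r=\kappa-r\nu,\qquad \theta=\frac1{4+8b/\nu}.$$
Hats denote estimates. Each estimate is a fixed function of the query and lies within $\nu/4$ of the true score.

**Algorithm 1.** Start with $R=U=[n]$, where $U$ holds the undecided filters. While $U\neq\emptyset$, run the following *epoch*.

1. Set $R_0=R$. Remove from $U$, and keep permanently, every $j$ with $\hat\eta_j(R_0)>\delta+\nu/4$.
2. For $r=1,\dots,L$, run a *pass*. Set $V=R$ and $G=\{j\in U:\hat\rho_j(V)\le\lambda_r\}$. While $G\ne\emptyset$:
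   - (a) Order $G$ uniformly at random as $j_1,j_2,\dots$, and put $V_t=V\setminus\{j_1,\dots,j_t\}$.
   - (b) In one round, compute $G_t=\{j\in G\cap V_t:\hat\rho_j(V_t)\le\lambda_r\}$ for $0\le t\le|G|$.
   - (c) Let $t^*$ be the least $t$ with $|G_t|\le(1-\theta)|G|$.
   - (d) For $s=1,\dots,t^*$, *prune* $j_s$ from $R$ and $U$ if $j_s\in G_{s-1}$. Otherwise *skip* it.
   - (e) Set $V=V_{t^*}$ and $G=G_{t^*}$.

A skipped filter stays in the network, but is treated as absent until the pass ends. This lets all the decisions in (d) be made at once.

**Theorem 1.** *For every distribution as above, every $\delta\ge0$ and every $0<\kappa\le b$, Algorithm 1 performs a $(\delta,\kappa)$-run. It uses $O(n^2)$ scores per round, and its expected number of rounds is*
$$O\big((b/\kappa)^2\log^3n\big).$$
*The same holds if entropy is replaced by any monotone submodular function on subsets of $\{X_1,\dots,X_n,Y\}$ that vanishes on $\emptyset$ and is at most $b$ on each $X_j$.*

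The proof is in Appendix A.

**Hash-based scores.** Apply the theorem to the empirical distribution of $N$ hashed samples. All scores are then computed from collision counts, and $b=\log_2N$ is valid whatever the size of the feature maps. Hence $O(\kappa^{-2}\log^2N\log^3n)$ rounds suffice on every calibration set.

## IV. Separation and Hardness Results

### A. Scores Within the Layer Are Necessary

Call a method *target-only* if it accesses the layer only through quantities $I(Y;X_A\mid X_B)$, for arbitrary sets $A$ and $B$.

**Theorem 2.** *There is a family of layers with $b\le\log_2(2n)$ on which Algorithm 1 finds a minimal mask in $O(\log^5n)$ expected rounds, while every randomized target-only method needs $n^{1/3-o(1)}$ expected rounds in the worst case.*

The lower bound is a reduction to [10], given in Appendix B. It also holds if the method can query the best accuracy attainable after retraining with any mask.

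### B. Large Filters Force Sequential Computation

A *linear layer* is given by matrices $M_1,\dots,M_n$ and a nonzero vector $t$ in the span of their rows. Its activations and target are
$$X_j=M_j\xi,\qquad Y=\langle t,\xi\rangle .$$
In a *binary* layer, $\xi$ is uniform and arithmetic is over $\mathbb F_2$. The activations are parities, which a ReLU network with one hidden layer computes. In a *real* layer, the entries are rational and $\xi$ is standard Gaussian.

In both cases a mask is lossless, meaning that it determines $Y$, exactly when its rows span $t$. For real layers this is channel pruning with an exact least-squares refit. For binary layers, any other mask leaves $X_R$ independent of $Y$, so no retraining does better than chance.

Scores in a binary layer are sums and differences of ranks, and ranks are computable in NC [22]. A Shannon score of $k$ bits corresponds to the value $(2^k-1)/(2^k+1)$ of the geometric score of [1] with $\varphi=1$. So the two scores are interchangeable here.

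Theorem 1, applied to rank with $\delta=0$ and $\kappa=1/2$, gives the following.

**Corollary 1.** *In a binary or real linear layer with at most $b$ rows per filter, a minimal mask can be found in $O(b^2\log^3n)$ expected rounds of rank computations. For polylogarithmic $b$, this is a randomized NC algorithm.*

This covers the exact pruning of $3\times3$ kernels, where $b=9$. Without a bound on $b$, the problem is as hard to parallelize as any problem in P.

**Theorem 3.** *Fix $\varepsilon\in(0,1)$.*

1. *Finding a minimal mask of a binary linear layer is P-complete under NC reductions.*
2. *It is P-hard to find a lossless mask with at most $(1-\varepsilon)n$ filters, even for binary layers in which every minimal mask has at most $n^{0.9}$ filters.*
3. *For real linear layers, an NC algorithm for either task would place all of P in polylogarithmic space.*

The proofs are in Appendices C and D.

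Consider any method that uses polylogarithmically many rounds of NC computation on the weights and scores. Unless $\mathrm P=\mathrm{NC}$, there are layers on which it either prunes less than 1% of the filters or destroys all information about $Y$. On the same layers, every sequential lossless run prunes all but $n^{0.9}$ filters. For randomized methods the assumption is $\mathrm P\not\subseteq\mathrm{RNC}$, since a proposed mask can be verified in NC.

## V. Conclusion

Conditional information within a layer makes sequential pruning parallel in the width. The remaining cost is polynomial in the filter size measured in units of the slack, and Theorem 3 rules out a polylogarithmic dependence under standard assumptions.

Algorithm 1 chooses its own visiting order and does not promise a mask of minimum size. We have not addressed how well empirical scores approximate population scores. The hardness results are worst-case, and the reduction for real layers has quasi-polynomial size. A polynomial reduction over the reals, and the best exponent of $b/\kappa$, remain open.

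## Appendix A: Proof of Theorem 1

**Step 1 Correctness.** List the filters in the order in which they leave $U$. A kept filter has true score above $\delta$ at that time.

When $j_s$ is pruned, the current mask contains $V_{s-1}$. By (1), its score is at most
$$(\delta+\nu/2)+(\lambda_r+\nu/4)\le\delta+\kappa .$$
So the list is a $(\delta,\kappa)$-run.

**Step 2 Few filters are skipped.** Call a sequence $i_1,\dots,i_k$ of distinct undecided filters *$r$-admissible* at $R$ if
$$\rho_{i_s}(R\setminus\{i_1,\dots,i_{s-1}\})\le\lambda_r+\nu/4\quad\text{for all }s.$$
By monotonicity of $\rho$, subsequences of admissible sequences are admissible. Let $\Phi_r$ be the greatest length of an $r$-admissible sequence at the start of pass $r$. Define $\Phi_{L+1}$ in the same way at the end of the epoch.

Condition on the history before pass $r$. Let $A$ and $B$ be the filters pruned and skipped in this pass. The pruned filters form an $r$-admissible sequence, so $|A|\le\Phi_r$.

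The event $s\le t^*$ is determined by $j_1,\dots,j_{s-1}$. On this event, $j_s$ is uniform on at most $|G|$ filters, of which more than $(1-\theta)|G|$ lie in $G_{s-1}$. Thus each draw is skipped with conditional probability at most $\theta$. It follows that $\mathbb E|B|\le\theta\,\mathbb E(|A|+|B|)$, and hence
$$\mathbb E|B|\le2\theta\,\Phi_r. \tag{2}$$

**Step 3 Skipped filters obstruct few others.** Let $R'$ be the mask after the pass, so the final $V$ equals $R'\setminus B$. Every undecided $j\notin B$ failed a test during the pass. Therefore $\rho_j(V)>\lambda_r-\nu/4$.

Take an $(r+1)$-admissible sequence at $R'$ and delete its members in $B$. Call the result $J=(i_1,\dots,i_k)$, and put $J_s=\{i_1,\dots,i_s\}$. For each $s$,
$$\rho_{i_s}(V\setminus J_{s-1})-\rho_{i_s}(R'\setminus J_{s-1})\ge(\lambda_r-\nu/4)-(\lambda_{r+1}+\nu/4)=\nu/2.$$
Summing with the chain rule gives
$$\frac{k\nu}2\le H(X_J\mid X_{V\setminus J})-H(X_J\mid X_{R'\setminus J})=I(X_J;X_B\mid X_{V\setminus J})\le b|B|.$$
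Consequently $\Phi_{r+1}\le(1+2b/\nu)|B|=|B|/(4\theta)$. Together with (2), this gives $\mathbb E\,\Phi_{r+1}\le\Phi_r/2$.

**Step 4 Count rounds.** Given the history before an epoch, $\mathbb E\,\Phi_{L+1}\le n2^{-L}\le1/2$. So with probability at least $1/2$, every filter still undecided after the epoch has $\rho_j(R)>\lambda_{L+1}=\kappa/2$. That is, $H(X_j\mid X_{R\setminus j})$ rose by more than $\kappa/2$ during the epoch.

This entropy never decreases and lies in $[0,b]$. Hence the expected number of epochs is at most $2\lceil2b/\kappa\rceil$.

An epoch has $L$ passes. Each pass takes $O(\theta^{-1}\log n)=O((b/\kappa)\log^2n)$ rounds, because $|G|$ shrinks by the factor $1-\theta$ in every iteration. Multiplying gives the stated bound.

With the convention $H(S\mid S')=H(S\cup S')-H(S')$, the argument uses only monotonicity and submodularity. This proves the last assertion. ∎

## Appendix B: Proof of Theorem 2

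A partition matroid has parts $A_i$ of $[n]$ and capacities $c_i$. A set $S$ is independent if $|S\cap A_i|\le c_i$ for all $i$. We use the following theorem of [10]: a randomized algorithm that finds a maximal independent set of every partition matroid, with polynomially many independence queries per round, needs $n^{1/3-o(1)}$ expected rounds in the worst case.

Choose a prime $n<p\le2n$. For each part with $d_i=|A_i|-c_i>0$, draw an independent uniform polynomial $g_i$ over $\mathbb F_p$ of degree less than $d_i$, as in Shamir's scheme [23]. Put $X_j=g_i(j)$ for $j\in A_i$, and $Y=\sum_i g_i(0)$. Filters in the other parts are constant.

Let $f(R)$ indicate that $[n]\setminus R$ is independent. If $f(R)=1$, then $X_R$ determines $Y$. Otherwise $X_R$ is independent of $Y$. Thus
$$I(Y;X_A\mid X_B)=\big(f(A\cup B)-f(B)\big)\log_2p .$$
So independence queries simulate every target-only query, and likewise every query for the best accuracy. Minimal masks are the complements of maximal independent sets, which gives the lower bound.

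The upper bound is Theorem 1 with $\delta=0$ and $\kappa=1/2$. ∎

## Appendix C: Proof of Theorem 3 for Binary Layers

Sequential removal finds a minimal mask in polynomial time. For hardness we reduce from the circuit value problem, which is P-complete [24].

The circuit has gates $1,\dots,m$, each a constant or the NAND of two earlier gates. Their values are $v_1,\dots,v_m$, and we must find $v_m$. By padding, $m$ is a power of two with $m\ge\max(4,2/\varepsilon)$.

We first define the lossless masks in terms of the unknown values $v_j$. We then build a layer with exactly those masks without computing the values.

**Step 1 Programs.** A *program* over a field is a system of linear equations in which some unknowns are labelled by inputs and the others are free. It *accepts* a set of inputs if it has a solution in which every unknown with a label outside that set is zero. We need three standard facts.

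- *Thresholds.* Give $k$ inputs distinct field elements. Require the unknown of each input to be the value, at its element, of a common monic polynomial of degree $k-D$. This accepts exactly the sets of size at least $D$. AND and OR are special cases.
- *Composition.* To replace an input by a program $Mu=c$, make each unknown $w$ with that label free, and add a fresh copy of $Mu=wc$. If the inner program accepts, $w$ is unconstrained by this copy. Otherwise $w=0$ is forced. Sizes multiply, up to a constant factor.
- *Layers.* A program over $\mathbb F_{2^k}$ becomes one over $\mathbb F_2$ by expanding in a basis. Suppose it accepts $[n]$ and rejects $\emptyset$. Let the rows of $M_j$ be the coefficient columns of the unknowns that are free or labelled $j$, and let $t$ be the right-hand side. The lossless masks of this layer are exactly the accepted sets.

**Step 2 The masks.** Let $\mathbb F$ be the field with $F=m^{35}$ elements, and set
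$$q=m^{10},\qquad\Delta=m^{33},\qquad D_i=F-i\Delta .$$
Let $\Gamma$ be an $\mathbb F_2$-vector space of size $q$, and let $\pi:\mathbb F\to\Gamma$ be a linear surjection.

The filters are indexed by $\mathbb F\times\mathbb F\times\Gamma$, so $n=qF^2=m^{80}$. For a mask $R$ and a *column* $\alpha\in\mathbb F$, let $R_\alpha\subseteq\mathbb F\times\Gamma$ be the section of $R$ with first coordinate $\alpha$.

For $y\in\mathbb F$ and $c\in\Gamma$, define the block
$$E(y,c)=\{(\omega,\pi(\omega y)+c):\omega\in\mathbb F\}.$$
For fixed $y$, the $q$ blocks partition $\mathbb F\times\Gamma$. Blocks with different $y$ meet in exactly $F/q$ points. Put
$$S_i(R)=\{(\alpha,y):|R_\alpha\cap E(y,c)|\ge D_i\text{ for some }c\}.$$

Choose distinct $a_1,\dots,a_m\in\mathbb F$, with Lagrange polynomials $\ell_1,\dots,\ell_m$ of degree $m-1$. For $0\le h<i\le m$, let $p_{h,i}=\sum_{h<j\le i}v_j\ell_j$. Define $f(R)=1$ if
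$$\#\{\alpha:(\alpha,p_{h,i}(\alpha))\in S_i(R)\}\ge D_i\quad\text{for all }0\le h<i\le m, \tag{3}$$
and $f(R)=0$ otherwise. The function $f$ is monotone, with $f([n])=1$ and $f(\emptyset)=0$.

If $f(R)=1$, retain only the part of $R$ in one witnessing block for each pair $(h,i)$ and each agreeing column. Condition (3) still holds. So every minimal set has size at most $m^2F^2=m^{72}=n^{0.9}$.

**Step 3 Saturation and interpolation.** Call column $\alpha$ *$i$-heavy* if $|R_\alpha|\ge qD_i$. By averaging over $c$, such a column has $(\alpha,y)\in S_i(R)$ for every $y$.

Call level $i$ *saturated* if at least $D_i$ columns are $i$-heavy. The conditions (3) at a saturated level hold automatically.

Let $K=2m^{16}$. Let $\mathcal Q_i$ be the space of polynomials $Q(x,z)$ over $\mathbb F$ with $\deg_xQ\le D_i-\Delta/2$ and $\deg_zQ<K$.

**Lemma 1.** *Let $1\le i<m$.*

*(a) Suppose $Q\in\mathcal Q_i$ vanishes on $S_i(R)$, $\deg p<m$, and the graph of $p$ has at least $D_i$ points in $S_i(R)$. Then $Q(x,p(x))=0$.*

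*(b) If level $i+1$ is not saturated, some nonzero $Q\in\mathcal Q_i$ vanishes on $S_i(R)$.*

*Proof.* In (a), $Q(x,p(x))$ has at least $D_i$ roots and degree at most $D_i-\Delta/2+mK<D_i$.

For (b), take a column $\alpha$ that is not $(i+1)$-heavy. For each $y$ with $(\alpha,y)\in S_i(R)$, choose a witnessing block $E_y$. The real vectors $\mathbf 1_{E_y}-1/q$ are pairwise orthogonal and have squared norm at most $F$. Each has inner product at least $D_i-D_{i+1}=\Delta$ with $\mathbf 1_{R_\alpha}$. By Bessel's inequality, there are at most $qF^2/\Delta^2=m^{14}$ such $y$.

These columns therefore contain at most $m^{49}$ points of $S_i(R)$ in total. Since $(\Delta/2+1)K>m^{49}$, a nonzero polynomial with $x$-degree at most $\Delta/2$ and $z$-degree below $K$ vanishes on all of them. Multiply it by $x-\alpha$ for each of the fewer than $D_{i+1}$ remaining columns. ∎

Let $C_i(R)\subseteq\mathbb F^2$ be the common zero set of all $Q\in\mathcal Q_i$ that vanish on $S_i(R)$. A point lies in $C_i(R)$ exactly when its evaluation functional on $\mathcal Q_i$ is spanned by those of $S_i(R)$. This is a program of polynomial size whose inputs are the points of $\mathbb F^2$.

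Set $C_0=\mathbb F\times\{0\}$. For $1\le i\le m$, put
$$C_i^+(R)=\{(\alpha,\,y+\beta\ell_i(\alpha)):(\alpha,y)\in C_{i-1}(R),\ \beta\in\{0,1\}\}.$$
Call a subset of $\mathbb F^2$ *thin* if at least $\Delta$ of its columns have at most $2K$ points each. Lemma 1 gives:

- **(C1)** If $f(R)=1$, then $C_i^+(R)$ contains the whole graph of $p_{0,i}$.
- **(C2)** If level $i$ is not saturated, then $C_i^+(R)$ is thin.

For (C2) with $i\ge2$, a nonzero $Q\in\mathcal Q_{i-1}$ has $Q(\alpha,\cdot)=0$ for at most $F-\Delta$ values of $\alpha$. It has fewer than $K$ zeros in every other column. The case $i=1$ is immediate.

**Step 4 Evaluating the circuit on a thin set.** Put $e=2mK$ and $T=2e-1$. A *table* on $C\subseteq\mathbb F^2$ is a function $w:\mathbb F^2\to\mathbb F$ supported on $C$, together with polynomials $\mu_0,\dots,\mu_T$ such that
$$\deg\mu_k\le(m-1)k,\qquad\mu_k(\alpha)=\sum_y w(\alpha,y)\,y^k\quad\text{for all }\alpha .$$
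Here $0^0=1$. Tables on $C$ form a vector space. Write $\Lambda$ for the $\mathbb F$-linear map $z^k\mapsto\mu_k$ of a table.

The table is *pinned to $\beta$ at $a$* if $(x-a)^k$ divides $\Lambda((z-\beta)^k)$ for all $k\le T$. This is a linear condition on $\Lambda$. If $\deg p<m$, the indicator of the graph of $p$ is a table with $\mu_k=p^k$, and it is pinned to $p(a)$ at every $a$.

**Lemma 2.** *If a table on a thin set is pinned to both $0$ and $1$ at $a$, then $\Lambda=0$.*

*Proof.* The polynomials $z^e$ and $(z-1)^e$ are coprime. Hence the $2e$ polynomials $z^k$ and $(z-1)^k$, for $e\le k\le T$, form a basis of the polynomials of degree at most $T$. It follows that $(x-a)^e$ divides every $\mu_k$.

For $k<2K$ we have $\deg\mu_k<e$, so $\mu_k=0$. By the Vandermonde determinant, $w$ vanishes on each column with at most $2K$ points. Every $\mu_k$ then has at least $\Delta>mT$ roots, and is zero. ∎

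Define a program $\mathrm{Dec}_{h,i,\alpha,y}$ that asks for the following tables on $C_i^+(R)$.

- There is a main table $\Lambda$ with $\mu_0=1$ and $\sum_{h<j\le i}\mu_1(a_j)\ell_j(\alpha)=y$.
- For each constant gate $j\le i$, the main table is pinned to that constant at $a_j$.
- For each NAND gate $j\le i$ with inputs $j',j''$, the main table is a sum of four tables $\Lambda_{\beta\gamma}$, where $\beta,\gamma\in\{0,1\}$. The table $\Lambda_{\beta\gamma}$ is pinned to $\beta$ at $a_{j'}$, to $\gamma$ at $a_{j''}$, and to $\mathrm{NAND}(\beta,\gamma)$ at $a_j$.

This program has two properties.

- **(D1)** If $f(R)=1$, it accepts when $y=p_{h,i}(\alpha)$.
- **(D2)** If level $i$ is not saturated, it rejects when $y\ne p_{h,i}(\alpha)$.

For (D1), take the graph of $p_{0,i}$ as the main table, which (C1) allows. At each gate, let the summand indexed by the true input values equal the main table, and let the other three be zero.

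For (D2), the set is thin by (C2). We show by induction that in any solution, $\Lambda$ is pinned to $v_j$ at $a_j$ for all $j\le i$. This is given for constant gates. At a NAND gate, put $\beta=v_{j'}$ and $\gamma=v_{j''}$, and let bars denote complements. The map
$$\Lambda_{\bar\beta0}+\Lambda_{\bar\beta1}=\Lambda-\Lambda_{\beta0}-\Lambda_{\beta1}$$
is pinned to both bits at $a_{j'}$, so it vanishes by Lemma 2. Then $\Lambda_{\beta\bar\gamma}=\Lambda-\Lambda_{\beta\gamma}$ is pinned to both bits at $a_{j''}$, so it vanishes too. Thus $\Lambda=\Lambda_{\beta\gamma}$, which is pinned to $v_j$ at $a_j$.

Pinning with $k=1$ now gives $\mu_1(a_j)=v_j$. Hence $y=p_{h,i}(\alpha)$.

**Step 5 Assemble the layer.** Consider the condition
$$\#\{\alpha:\exists y\ \ (\alpha,y)\in S_i(R)\text{ and }\mathrm{Dec}_{h,i,\alpha,y}\text{ accepts}\}\ge D_i\quad\text{for all }h<i. \tag{4}$$
By (D1), condition (3) implies (4). Conversely, assume (4). Then (3) holds at the saturated levels automatically, and at the other levels by (D2). So (4) computes $f$ exactly.

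Condition (4) is a constant-depth composition of thresholds of fan-in at most $F$, the programs for $C_i$, and the table programs. It is therefore a program of polynomial size. Its coefficients depend only on the description of the circuit. They are computable in NC, since field elements have $O(\log m)$ bits. Step 1 turns it into a binary linear layer whose lossless masks are $f^{-1}(1)$.

Let $R$ be a lossless mask with $|R|\le(1-2/m)n$. This includes all minimal masks, and all lossless masks of size at most $(1-\varepsilon)n$. Saturation of level $m$ would give
$$|R|\ge qD_m^2=(1-1/m)^2n>(1-2/m)n,$$
so level $m$ is not saturated.

By (D1) and (D2), the program $\mathrm{Dec}_{m-1,m,a_m,1}$ accepts $R$ exactly when $v_m=1$. Solvability of a linear system is decidable in NC [22]. This proves parts 1 and 2. ∎

## Appendix D: Proof of Theorem 3 for Real Layers

We keep the same $f$. The programs for $C_i$ and for tables depend on the finite field. We replace $\mathrm{Dec}$ by a monotone threshold formula satisfying (D1) and (D2), which can be simulated over $\mathbb Q$. Gate 1 is a constant, so we may fix $i\ge2$.

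**Step 1 Lists.** For an interval $I$ and a string $\sigma\in\{0,1\}^I$, write $p_\sigma=\sum_{j\in I}\sigma_j\ell_j$. Take a balanced binary tree of intervals with root $[1,i-1]$.

At a leaf, let $\mathcal L_I=\{0,1\}$. At a node with children $I',I''$, let $\mathcal L_I$ consist of those $\sigma\in\mathcal L_{I'}\times\mathcal L_{I''}$ for which the graph of $p_\sigma$ has at least $D_{i-1}$ points in $S_{i-1}(R)$.

If $f(R)=1$, each list contains the true string of gate values. This follows from (3), because $S_k(R)$ grows with $k$ and $D_k$ decreases.

If level $i$ is not saturated, each list has at most $K$ members. Indeed, at an internal node, Lemma 1 makes the polynomials $p_\sigma$ distinct roots in $z$ of a nonzero $Q\in\mathcal Q_{i-1}$. Since $mK^2<F$, for any two lists there is an $\alpha'$ at which $\sigma\mapsto p_\sigma(\alpha')$ is injective on each. Call such an $\alpha'$ *separating*.

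**Step 2 Reading the lists monotonically.** Given predicates $\chi(j,\beta)$ for $j\in I$ and $\beta\in\{0,1\}$, call $\sigma$ *allowed* if $\chi(j,\sigma_j)$ holds for all $j$. Let $\mathrm{Ev}_\chi(\alpha,y)$ state that some allowed $\sigma$ has $p_\sigma(\alpha)=y$. Halving $I$ recursively, with an OR over the two partial sums, gives a monotone formula for it of depth $O(\log m)$ and polynomial fan-in.

Let $\mathrm{Agr}_\chi$ state that at least $D_{i-1}$ columns contain a point of $S_{i-1}(R)$ at which $\mathrm{Ev}_\chi$ holds.

We construct formulas $\mathrm{Bit}_I(\alpha,y,j,\beta)$ that hold whenever some $\sigma\in\mathcal L_I$ has $p_\sigma(\alpha)=y$ and $\sigma_j=\beta$. If level $i$ is not saturated, they will hold only then.

At a leaf these formulas are constants. At an internal node, set
$$\mathrm{Bit}_I(\alpha,y,j,\beta)=\bigwedge_{\alpha'}\ \bigvee_{y',y''}\big[\chi(j,\beta)\wedge\mathrm{Ev}_\chi(\alpha,y)\wedge\mathrm{Agr}_\chi\big].$$
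Here $\chi$ is $\mathrm{Bit}_{I'}(\alpha',y',\cdot,\cdot)$ on $I'$ and $\mathrm{Bit}_{I''}(\alpha',y'',\cdot,\cdot)$ on $I''$.

If a suitable $\sigma$ exists, then for each $\alpha'$ choose $y',y''$ to be the values of its two halves at $\alpha'$. The string $\sigma$ is allowed, and the bracket holds.

Conversely, suppose that level $i$ is not saturated and the formula holds. Take $\alpha'$ separating for the two child lists, and $y',y''$ satisfying the bracket. By induction, $\chi$ describes exactly one string in $\mathcal L_{I'}\times\mathcal L_{I''}$. The bracket says that this string lies in $\mathcal L_I$ and has the required value and bit.

**Step 3 The decoder.** Define $\mathrm{Dec}_{h,i,\alpha,y}$ as $\bigwedge_{\alpha'}\bigvee_{y'}$ of the following test, with $\chi=\mathrm{Bit}_{[1,i-1]}(\alpha',y',\cdot,\cdot)$.

- Require that each gate $j<i$ has a correct row of its truth table whose input and output bits all satisfy $\chi$.
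- Define $\chi(i,\beta)$ to hold if some row of gate $i$ with output $\beta$ has input bits satisfying $\chi$.
- Require $\mathrm{Ev}_\chi(\alpha,y)$ on the interval $(h,i]$.

The true string gives (D1). If level $i$ is not saturated, take a separating $\alpha'$. Any accepted $\chi$ then describes a single string that obeys every gate, and this must be the true string. That gives (D2).

Thus (4) expresses $f$ as a monotone threshold formula of depth $O(\log^2m)$ and polynomial fan-in. The threshold and composition rules give a program over $\mathbb Q$ of size $2^{O(\log^3m)}$, with coefficients of polynomial bit length. Reading off its columns gives a real linear layer whose lossless masks are $f^{-1}(1)$.

The layer is constructible in space polylogarithmic in $m$. An NC algorithm run on it also uses space polylogarithmic in $m$, and so does the evaluation of $\mathrm{Dec}_{m-1,m,a_m,1}$ on the returned mask. This computes $v_m$ in polylogarithmic space and proves part 3. ∎

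## References

[1] M. R. Ganesh, D. Blanchard, J. J. Corso and S. Y. Sekeh, "Slimming neural networks using adaptive connectivity scores," arXiv:2006.12463, 2020.

[2] M. R. Ganesh, J. J. Corso and S. Y. Sekeh, "MINT: Deep network compression via mutual information-based neuron trimming," *ICPR*, 2020.

[3] J.-H. Luo, J. Wu and W. Lin, "ThiNet: A filter level pruning method for deep neural network compression," *ICCV*, 2017.

[4] Y. He, X. Zhang and J. Sun, "Channel pruning for accelerating very deep neural networks," *ICCV*, 2017.

[5] A. Renda, J. Frankle and M. Carbin, "Comparing rewinding and fine-tuning in neural network pruning," *ICLR*, 2020.

[6] "One shot vs. iterative: Rethinking pruning strategies for model compression," arXiv:2508.13836, 2025.

[7] J. Pearl, *Probabilistic Reasoning in Intelligent Systems*, Morgan Kaufmann, 1988.

[8] D. Koller and M. Sahami, "Toward optimal feature selection," *ICML*, 1996.

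[9] D. Margaritis and S. Thrun, "Bayesian network induction via local neighborhoods," *NIPS*, 1999.

[10] R. M. Karp, E. Upfal and A. Wigderson, "The complexity of parallel search," *J. Comput. Syst. Sci.* 36, 225–253, 1988.

[11] M. Gupta and N. S. Manoj, "An optimal algorithm for certifying monotone functions," arXiv:2204.01224, 2022.

[12] E. Balkanski, A. Rubinstein and Y. Singer, "An optimal approximation for submodular maximization under a matroid constraint in the adaptive complexity model," *STOC*, 2019.

[13] N. Anari, R. Gao and A. Rubinstein, "Parallel sampling via counting," *STOC*, 2024.

[14] B. K. Natarajan, "Sparse approximate solutions to linear systems," *SIAM J. Comput.* 24, 1995.

[15] S. A. Cook, "A taxonomy of problems with fast parallel algorithms," *Inform. Control* 64, 1985.

[16] R. M. Karp and A. Wigderson, "A fast parallel algorithm for the maximal independent set problem," *J. ACM* 32, 1985.

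[17] M. Karchmer and A. Wigderson, "On span programs," *Structure in Complexity Theory*, 1993.

[18] M. Sudan, "Decoding of Reed Solomon codes beyond the error-correction bound," *J. Complexity* 13, 1997.

[19] Z. Nie and A. Y. Wang, "Hilbert functions and the finite degree Zariski closure in finite field combinatorial geometry," *J. Combin. Theory A* 134, 2015.

[20] OpenAI, manuscript on polynomial-factor hardness of the closest vector and nearest codeword problems, 2026. Cited from memory for attribution only.

[21] H. Q. Ngo, E. Porat and A. Rudra, "Efficiently decodable error-correcting list disjunct matrices and applications," *ICALP*, 2011.

[22] K. Mulmuley, "A fast parallel algorithm to compute the rank of a matrix over an arbitrary field," *Combinatorica* 7, 1987.

[23] A. Shamir, "How to share a secret," *Commun. ACM* 22, 1979.

[24] R. E. Ladner, "The circuit value problem is log space complete for P," *SIGACT News* 7, 1975.
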